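\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{{\bf Q.E.D.}\vspace{.1in}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\spn}{\operatorname{sp}}

\begin{document}
\title{The Price of Context in Hierarchical Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A subtask that ignores its context can be shared and can use
state abstraction, but the resulting policy may be far from
hierarchically optimal. There are two classical remedies: keep several
copies of the subtask with different pseudo-rewards, or revise the
pseudo-rewards repeatedly. This paper determines what these remedies
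cost. Suppose that each subtask has $k\ge3$ exits, each step costs at
least 1, and optimal costs are at most $H$. For fixed $k$, depth and
accuracy, we prove that $H^{(k-2)/4}$ copies per entry state are
necessary and sufficient, up to logarithmic factors, to make recursive
optimality approximate hierarchical optimality. The upper bound does
not depend on the number of states or contexts, and it improves on the
classical grid of order $H^k$. We then show that $r$ rounds of revision
reduce the requirement to about $(H/r)^{(k-2)/4}$ policies per call site
per round. Finally, we prove that every $r$-round method, whatever it
computes and however it summarizes a subtask, must exchange about
$(H/r)^{(k-2)/4}/r$ bits in some hierarchy with at most $H^5$ call sites.
Hence $H^{o(1)}$ rounds do not improve the exponent at all, and for
larger $r$ the exponent is determined up to an additive constant that
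is independent of $k$.
\end{abstract}

\section{Introduction}

Hierarchies help an agent because a subtask can be solved once and used
in many places. The difficulty is that the best way to perform a
subtask depends on what comes afterwards. A robot leaving a room should
care which door it takes. If its motion is noisy, it should also care
how much better one door is than another.

Dietterich (1999) made this difficulty precise in his work on the MAXQ
decomposition. A {\it recursively optimal} policy solves each subtask
for a fixed pseudo-reward on its terminal states. This permits sharing
and state abstraction. A {\it hierarchically optimal} policy is the best
one that the hierarchy allows. It can be much better, but Dietterich
argued that to attain it a subtask must in general see the whole state.
He identified this as a basic design tradeoff, and he discussed two ways
of easing it. One, due to Parr (1998), is to store a cache of policies
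for different pseudo-rewards. The other, due to Dean and Lin (1995), is
to solve the subtasks, update the pseudo-rewards from the parent's value
function, and repeat. The first can require many policies and the second
many repetitions.

Later work has developed both approaches. Hauskrecht et al.\ (1998)
place a grid on the exit values. If there are $k$ exits and the values
range over $[0,H]$, the grid has on the order of $H^k$ points. Parr's
adaptive search often needs far fewer, but comes with no better
guarantee. Andre and Russell (2002), Marthi, Russell, and Andre (2006),
and Hahn et al.\ (2022) give a subtask access to its exit values. Wen et
al.\ (2020) bound the planning error in terms of the quality of a
supplied set of exit profiles. Watanabe et al.\ (2024a) summarize a
component by an approximate Pareto curve, and Watanabe et al.\ (2024b)
combine such caches with iteration. To our knowledge, none of this work
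determines how large a cache must be, or how much iteration can save.
We answer three questions.

The first question is how many copies of a subtask are needed. For fixed
$k\ge3$, depth and accuracy, the answer is $H^{(k-2)/4}$ per entry state,
up to logarithmic factors (Theorems~\ref{thm-library}
and~\ref{thm-library-lower}). Each copy is an ordinary MAXQ subtask. It
has the original state abstraction and a fixed pseudo-reward, which is
chosen without looking at the callers. So a subtask does not need to see
the whole state in order to be nearly optimal. It needs about
$\frac{k-2}{4}\log_2H$ bits from its parent when it is called, and in
general it cannot manage with fewer.

The second question is how much revision can reduce this number. We give
an algorithm that builds a coarse cache around the current exit values
and rebuilds it in each of $r$ rounds. It needs about $(H/r)^{(k-2)/4}$
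policies per call site per round (Theorem~\ref{thm-upper}). This
connects a single large cache, at $r=1$, with plain iteration, at
$r\approx H$.

The third question is whether some other method could do much better.
There is reason to hope so. The exit values form a vector of fixed
dimension, and in linear programming of fixed dimension, $r$ rounds of
interaction reduce a communication cost of $N$ to $N^{O(1/r)}$ (Assadi,
Karpov, \& Zhang, 2019). We prove that shared subtasks permit nothing of
the kind. Any $r$-round exchange between a parent and its child needs
about $(H/r)^{(k-2)/4}/r$ bits (Theorem~\ref{thm-lower}). This bound
uses no complexity assumption and places no restriction on the messages.
It therefore applies to option models, abstract MDPs, and learned
summaries as well as to pseudo-rewards.

The proofs draw on several known ideas. We use the polytope
approximation of Dudley (1974) and Bronshtein and Ivanov (1975), and the
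geometric cost levels familiar from approximate Pareto curves
(Papadimitriou \& Yannakakis, 2000). We charge errors to the variance of
the value function, as is done in the analysis of sample complexity
(Azar, Munos, \& Kappen, 2013). The last theorem reduces from pointer
chasing (Nisan \& Wigderson, 1993). It treats an MDP as the verifier of
a public-coin proof, a view that goes back to Condon (1989), and it
saves memory by checking polynomials at random points, as in Goldwasser,
Kalai, and Rothblum (2008).

Section 2 sets up the model. Sections 3, 4, and 5 take the three
questions in order, and Section 6 compares the bounds.

Our results count policies, rounds, and bits. They do not bound running
time or the number of samples, and the constructions use a model of the
subtask. Also, when $r$ is a power of $H$, our upper and lower bounds
still differ by a power of $H$, although that power does not grow with
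$k$.

\section{Formal Definitions}

\subsection{Hierarchies and Outcomes}

We work in the episodic, undiscounted setting. We use costs and
pseudo-costs, which are negated rewards and pseudo-rewards.

\begin{definition}
A {\em hierarchy} consists of finitely many subtasks $M_0,M_1,\ldots$.
Subtask $M_i$ has a finite set $S_i$ of local states and a disjoint set
$E_i$ of exits. Each local state has finitely many actions, of two
kinds.
\begin{itemize}
\item A {\em primitive action} has a cost $c\ge1$ and a distribution $p$
on $S_i\cup E_i$.
\item A {\em call} specifies a child $M_j$, an {\em entry} in $S_j$, and a
{\em return map} from $E_j$ to $S_i\cup E_i$. The child runs from the
entry until it reaches an exit, and the return map says where $M_i$
continues.
\end{itemize}
A state together with one of its calls is a {\em call site}. The graph
of calls is acyclic, and every subtask is reachable from the root $M_0$.
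The {\em depth} $D\ge1$ is the length of the longest chain of calls. The
root has a single exit, the goal. Every other subtask has $k\ge2$ exits,
some of which may be unreachable.
\end{definition}

A {\it context} $\kappa$ is a stack of pending call sites. In MAXQ terms,
the local state holds the variables that are relevant to the subtask,
and the exits are its abstract terminal states. The context holds the
variables that the subtask ignores and leaves unchanged. A subtask can
have exponentially many contexts.

Let $V^*(\kappa,s)$ be the least expected cost of reaching the goal from
local state $s$ in context $\kappa$, over all policies, including those
that inspect the context. This is the hierarchically optimal value. We
extend it to exits through the return maps, with value 0 at the goal.
The hierarchy has {\it horizon} $H\ge2$ if $V^*\le H$ everywhere. A
policy is {\it $(1+\epsilon)$-optimal} if its expected cost is at most
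$(1+\epsilon)V^*$ from every state of the root.

Consider a subtask that has only primitive actions. A policy is {\it
proper} if it reaches an exit with probability 1 from every state. Its
{\it outcome} from a given entry is the pair $(c,p)$ consisting of its
expected cost and its exit distribution. Let $K$ be the convex hull of
the outcomes of the proper deterministic stationary policies. Each point
of $K$ has $c\ge1$ and is realized by choosing one such policy at random
on entry. For a pseudo-cost vector $w\in\R^k$, put
\[
F(w)=\min_{(c,p)\in K}\,(c+p\cdot w).
\]
By the theory of stochastic shortest paths (Bertsekas \& Tsitsiklis,
1991), no terminating policy does better than $F(w)$, and $V^*$ satisfies
the Bellman equation. At a call site, an outcome of the child acts like
a primitive action of the parent. We use the same letter $p$ for its
exit distribution and for the image of that distribution under the
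return map.

The following comparison principle is standard.

\begin{lemma}\label{lem-compare}
In a subtask with only primitive actions, let $W$ be a real function on
the states and exits.
\begin{enumerate}
\item[(a)] Suppose that every state $s$ has an action with
$c+p\cdot W\le W(s)$. Then the policy that takes these actions is
proper, and its outcome from each $s$ satisfies the same inequality.
\item[(b)] Suppose that every action at every state $s$ has
$c+p\cdot W\ge W(s)$. Then so does the outcome from $s$ of every proper
policy.
\end{enumerate}
\end{lemma}
\pf Sum the inequalities over the first $t$ steps and take expectations.
In (a), the expected cost of these steps is at most $W(s)-\min W$. Each
step costs at least 1, so the policy is proper. In both parts, let
$t\to\infty$. \qed

\begin{definition}
A {\em library} for an entry is a finite set of pseudo-cost vectors.
Given a library for each entry, the {\em expanded hierarchy} has one
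copy of the subtask for each vector, and a call to an entry may choose
any of that entry's copies. A policy is {\em recursively optimal} if
each copy follows a deterministic stationary policy of its local state
that minimizes its expected cost plus pseudo-cost, given the policies of
its children. The root has pseudo-cost zero, and a parent is charged
only the real costs of its children.
\end{definition}

\subsection{Protocols}

To study revision, we take a hierarchy of depth 1 and divide it between
two parties. The {\it parent} knows the root, and the {\it child} knows
the other subtasks. Both know $k$, $H$, and the list of call sites with
their entries.

\begin{definition}
An {\em $r$-round protocol} consists of at most $r$ messages from the
parent, each followed by a reply from the child. The parent then outputs
a root policy in which each call carries a label. The child interprets
each label as a subtask policy, using its own input and the messages.
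Computation is unrestricted, and shared randomness is allowed. The
protocol is {\em $(1+\epsilon)$-optimal} if, on every input, the
resulting policy is $(1+\epsilon)$-optimal with probability at least
$2/3$.
\end{definition}

Sending a policy cache is a one-round protocol. In the method of Dean
and Lin, each round sends one pseudo-cost vector for each call site and
returns the outcome of the policy that is optimal for it.

We write $\sigma_p(f)$ for the standard deviation of $f$ under $p$, and
$\spn(f)=\max f-\min f$. Logarithms are to base 2. The notation $O_k$
hides constants that depend on $k$. The notation $\Ot$ hides constants
and powers of $\log H$ that depend on $k$ and $\epsilon$.

\section{Libraries of Subtask Policies}

\subsection{A Motivating Example}

Consider a room with three doors. The exit distributions that a robot
can achieve within a given expected cost form a convex region in a
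triangle. Suppose that the region is a disk. A library of $N$ policies
replaces the disk by an inscribed polygon, with an error of order
$1/N^2$.

How small must the error be? The parent calls the subtask at most about
$H$ times, so adding up the errors suggests $1/H$. However, $H$ samples
cannot distinguish two distributions whose Hellinger distance is much
less than $1/\sqrt H$. This suggests $1/N^2\approx1/\sqrt H$, or
$N\approx H^{1/4}$. With $k$ doors, the boundary of the region has
dimension $k-2$, and the same calculation gives $H^{(k-2)/4}$.

To turn this into a proof, we must handle rare exits, costs, and the
accumulation of errors over the levels of the hierarchy.

\subsection{Approximating the Set of Outcomes}

The next lemma is used in both of our upper bounds.

\begin{lemma}\label{lem-cache}
Fix an entry with outcome set $K$ and a vector $w\in\R^k$, and define the
excess cost $b(c,p)=c+p\cdot w-F(w)\ge0$. Let
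$\eta,\delta,\tau\in(0,1]$ and $B\ge1$. There is a {\em cache}
$\mathcal C\subseteq K$ of size
\[
O_k\!\left(\delta^{-1}\log(2B/\tau)\,\log^k(2/\eta)\;\eta^{-(k-2)/2}\right),
\]
on which $b\le2B+1$, with the following property. For every $(c,p)\in K$
with $b(c,p)\le B$, some $(c',q)$ in the convex hull of $\mathcal C$
satisfies
\begin{align}
b(c',q)&\le(1+\delta)\,b(c,p)+\delta\tau,\label{eq-cost}\\
|q\cdot f-p\cdot f|&\le\eta\min\{\sigma_p(f),\sigma_q(f)\}+\eta^2\spn(f)
\qquad\mbox{for all }f\in\R^k.\label{eq-close}
\end{align}
\end{lemma}
\pf We first recall the construction of Dudley and of Bronshtein and
Ivanov. Let $X$ be a compact convex set of diameter at most 2 in a
Euclidean space of dimension $k-1$, with the origin in $X$. Let
$0<\rho\le1$. Take a $\sqrt\rho$-net of the sphere of radius 3 and project
it onto $X$. This gives $O_k(\rho^{-(k-2)/2})$ points of $X$. We claim
that their convex hull is within distance $\rho$ of every point of $X$.

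To see this, let $x$ maximize $v\cdot x$ on $X$, where $v$ is a unit
vector. Choose $t\ge1$ so that $y=x+tv$ is on the sphere. Then $x$ is the
projection of $y$. Let $y'$ be a net point within $\sqrt\rho$ of $y$, and
let $x'$ be its projection, so that $(y'-x')\cdot(x-x')\le0$. Both the
projection and its residual are 1-Lipschitz. Hence
\[
t\,v\cdot(x-x')\le\big((y-x)-(y'-x')\big)\cdot(x-x')\le\rho .
\]
The two support functions therefore differ by at most $\rho$, which
proves the claim.

Next we divide $K$ into pieces. Define cost levels by $b_0=0$ and
$b_j=(1+\delta)b_{j-1}+\delta\tau$, stopping at the first level that is
at least $B$. There are $O(\delta^{-1}\log(2B/\tau))$ levels, all at most
$2B+1$. Cover $[0,1]$ by $[0,\eta^2/k]$ and the intervals
$[2^{i-1}\eta^2/k,\,2^i\eta^2/k]$ for $i\ge1$. Products of $k$ such
intervals cover the simplex with $O_k(\log^k(2/\eta))$ cells. If a cell
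has upper corner $u$, then every distribution $p$ in it satisfies
\begin{equation}\label{eq-cell}
p_e\le u_e\le2p_e+\eta^2/k\qquad\mbox{for each exit }e.
\end{equation}
Give the cell the Euclidean norm $\|x\|_u^2=\sum_e x_e^2/u_e$. The squared
distance between two distributions in the cell is at most
$\sum_eu_e\le3$.

For each cell and each level $b_j$, let $X$ be the set of distributions
$p$ in the cell for which some $c$ gives $(c,p)\in K$ and
$b(c,p)\le b_j$. This set is compact and convex. If it is nonempty, apply
the construction above with $\rho=\eta/2$. Put each selected
distribution into $\mathcal C$, together with one such cost $c$. This
gives the stated size.

Now let $(c,p)$ be given. Take a cell containing $p$ and the first level
$b_j\ge b(c,p)$. Some mixture $(c',q)$ of the outcomes selected for this
pair has $\|q-p\|_u\le\eta/2$. Since $b$ is affine, $b(c',q)\le b_j$,
which gives (\ref{eq-cost}). Put $\mu=p\cdot f$. The Cauchy--Schwarz
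inequality and (\ref{eq-cell}) give
\[
|(q-p)\cdot f|\le\frac\eta2\Big(\sum_eu_e(f_e-\mu)^2\Big)^{1/2}
\le\frac\eta2\big(2\sigma_p(f)^2+\eta^2\spn(f)^2\big)^{1/2}.
\]
The distribution $q$ lies in the same cell, so the same bound holds with
$\sigma_q$. This gives (\ref{eq-close}). \qed

\subsection{From Recursive to Hierarchical Optimality}

\begin{theorem}\label{thm-library}
Let $0<\epsilon\le1$. In a hierarchy with $k$ exits, depth $D$, and
horizon $H$, each entry can be given a library of size
\[
O_k\!\left((D/\epsilon)^{k/2}\,H^{(k-2)/4}\,\log^{k+1}(HD/\epsilon)\right)
\]
so that every recursively optimal policy of the expanded hierarchy is
$(1+\epsilon)$-optimal. The library depends only on the subtask, its
descendants, and the numbers $H$, $D$, and $\epsilon$.
\end{theorem}
\pf Put $\delta=\epsilon/(6D)$ and $\eta=\delta/\sqrt{6H}$. We construct
the libraries from the leaves upward. Suppose that the children of a
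subtask have been treated. Replace each of its calls by one primitive
action for each copy in the library being called, with that copy's
outcome. We call the result the {\it reduced subtask}. The induction
below shows that it has a proper policy. At each entry, apply
Lemma~\ref{lem-cache} to the outcome set $K$ of the reduced subtask, with
$w=0$, $\tau=1$, and $B=2H$.

We convert the cache into pseudo-costs as follows. Let $K^+$ be the
polyhedron $K+\{(t,0):t\ge0\}$. By Carath\'eodory's theorem, for each
cached outcome there is a mixture of at most $k+1$ vertices of $K^+$ with
the same exit distribution and no greater cost. Each vertex is the
unique minimizer on $K^+$ of some linear function. The coefficient of $c$
in this function must be positive, so we may write the function as
$c+p\cdot v$. These vectors $v$ form the library, which has the stated
size. A copy with pseudo-cost $v$ has the corresponding vertex as its
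outcome, however it breaks ties.

For the analysis, define
\[
\phi(x)=(1+3\delta)x-\frac{\delta x^2}{4H}.
\]
On $[0,2H]$ this function is concave, with slope between $1+2\delta$ and
$1+3\delta$. Let $\Phi_h$ be its $h$-fold iterate, for $0\le h\le D$. On
$[0,H]$, the function $\Phi_h$ is concave, has slope at least 1, and
satisfies
\[
0\le\Phi_h(x)\le(1+3\delta)^Dx\le(1+\epsilon)x\le2H .
\]

Say that a subtask without calls has height 1, and that any other
subtask has height one more than its highest child. We prove the
following claim by induction on $h\le D$. {\it For each subtask of
height at most $h$, each context $\kappa$, and each entry $s$, some copy
in the library has an outcome with}
\begin{equation}\label{eq-claim}
c+p\cdot\Phi_h\big(V^*(\kappa,\cdot)\big)\le\Phi_h\big(V^*(\kappa,s)\big).
\end{equation}
For $h=0$ there is nothing to prove.

Let $h\ge1$ and put $W=\Phi_{h-1}(V^*(\kappa,\cdot))$. We first show that
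every state $s'$ of the reduced subtask has an action with
$c+p\cdot W\le W(s')$. Consider the optimal action at $(\kappa,s')$. If
it is a call, this is the inductive hypothesis, applied to the child in
the context that extends $\kappa$ by that call site. If it is primitive,
then concavity and the bound on the slope give
\[
c+p\cdot W\le c+\Phi_{h-1}(p\cdot V^*)\le\Phi_{h-1}(c+p\cdot V^*)=W(s').
\]
By Lemma~\ref{lem-compare}, the reduced subtask has a proper policy, and
its outcome $(c,p)\in K$ from $s$ satisfies $c+p\cdot W\le W(s)$. In
particular, $c\le2H$.

Let $(c',q)$ be the mixture supplied by Lemma~\ref{lem-cache}. Since
$F(0)\ge1$, inequality (\ref{eq-cost}) gives $c'\le(1+\delta)c$. Put
$\sigma=\sigma_p(W)$. Then $p\cdot\phi(W)=\phi(p\cdot W)-\delta\sigma^2/(4H)$.
Also $\sigma_p(\phi(W))\le2\sigma$ and $\spn(\phi(W))\le2H$. So
(\ref{eq-close}) gives
\[
q\cdot\phi(W)-\phi(p\cdot W)
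\le2\eta\sigma-\frac{\delta\sigma^2}{4H}+2H\eta^2
\le\frac{4H\eta^2}{\delta}+2H\eta^2\le\delta .
\]
Thus the curvature of $\phi$ absorbs the error in the exit distribution.
Because $c\ge1$, it follows that
\[
c'+q\cdot\phi(W)\le(1+2\delta)c+\phi(p\cdot W)\le\phi(c+p\cdot W)\le\phi(W(s)).
\]
The left side is linear in the outcome and increasing in its cost.
Therefore the inequality holds for some cached outcome, and then for
one of the selected vertices. This proves (\ref{eq-claim}).

Finally, let $W=\Phi_D(V^*)$ at the root. The children of the root have
height at most $D$. As above, each state of the reduced root has an
action with $c+p\cdot W\le W(s)$, and $W$ is zero at the goal. By
Lemma~\ref{lem-compare}, the optimal policy of the reduced root costs at
most $W\le(1+\epsilon)V^*$. \qed

The expanded hierarchy is an ordinary MAXQ graph. Hence, under the
conditions of Dietterich's convergence theorem, MAXQ-Q applied to it
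converges to a $(1+\epsilon)$-optimal policy.

\subsection{A Matching Lower Bound}\label{sec-test}

We now construct a parent that detects very small changes in the exit
distribution of its child. The same device will be used in Section 5.

Let $k\ge3$, $0<\gamma\le1/16$, and
$N=\lfloor(16\gamma)^{-(k-2)/2}\rfloor$. There is a set $Z$ of $2N$ unit
vectors in $\R^k$, each with coordinate sum zero, such that
\begin{equation}\label{eq-separated}
u\cdot u'\le1-8\gamma\qquad\mbox{for distinct }u,u'\in Z.
\end{equation}
Indeed, take a maximal set of such vectors at mutual distances at least
$\rho=4\sqrt\gamma$. The caps of chordal radius $\rho$ around them cover a
unit sphere of dimension $k-2$. Each cap has area at most that of a
hemisphere of radius $\rho$, so there are at least $2\rho^{-(k-2)}$ caps.

The child has one local state, and its actions are named by vectors in
$Z$. Action $z$ costs 1 and leaves by exit $e$ with probability
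$(1+z_e)/k$. In a {\it trial for} $u\in Z$, the parent calls the child,
observes the exit $e$, and tosses a coin that succeeds with probability
\begin{equation}\label{eq-coin}
\frac12+\frac14\left(u_e-\frac{1-\gamma}{k}\right).
\end{equation}
If the child takes action $z$, the trial succeeds with probability
$\frac12+(u\cdot z-1+\gamma)/(4k)$. For a randomized child policy, the
same formula holds with $z$ equal to the mean action. Put
$\beta=\gamma/(4k)$. The success probability is
\begin{equation}\label{eq-bias}
\tfrac12+\beta\ \mbox{ if }z=u,\qquad\mbox{and at most }\
\tfrac12-\beta\ \mbox{ if }u\cdot z\le1-2\gamma .
\end{equation}
A {\it test} consists of $L$ trials, and it is passed if more than half
of them succeed. If the first case of (\ref{eq-bias}) holds in every
trial, the test fails with probability at most $e^{-2\beta^2L}$. If the
second case holds in every trial, the test is passed with probability at
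most $e^{-2\beta^2L}$. Both bounds follow from the Azuma--Hoeffding
inequality, even when the actions are chosen adaptively.

\begin{theorem}\label{thm-library-lower}
Fix $k\ge3$. For all large $H$, there is a hierarchy of depth 1 and
horizon $H$, with one child and one entry, in which every 2-optimal
policy uses $\Omega_k(H^{(k-2)/4})$ different child policies. This holds
even if the child policies are randomized and are designed for this
particular root.
\end{theorem}
\pf Put $\ell=H/11$, $L=\lfloor H/24\rfloor$, and $\gamma=4k\sqrt{2/L}$.
Then $N=\Omega_k(H^{(k-2)/4})$ and $e^{-2\beta^2L}=e^{-4}<1/40$. The child
has every action in $Z$. The root draws $u$ uniformly from $Z$, runs a
test for $u$, and moves to the goal. Each step costs 1, for a total of
$2L+2\le\ell$, and a failed test costs an additional $10\ell$. So the
hierarchy has horizon $H$. Taking action $u$ in every trial costs at most
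$1.25\ell$ in expectation.

The mean action $z$ of a child policy has $\|z\|\le1$. It can satisfy
$u\cdot z>1-2\gamma$ for at most one $u\in Z$, because two such vectors
would have $\|u+u'\|>2-4\gamma$, contrary to (\ref{eq-separated}). Suppose
that at most $N$ child policies are used. Then for at least half of the
vectors $u$, every trial falls under the second case of (\ref{eq-bias}).
The expected cost is at least $\frac12\cdot\frac{39}{40}\cdot10\ell$,
which exceeds $2.5\ell$. \qed

\section{An Algorithm for Revising the Caches}

A cache with accuracy $\eta$ can be trusted for about $1/\eta^2$ calls.
This suggests that a round of revision should do the work of $1/\eta^2$
steps of value iteration. To obtain this rate, we must keep the errors
of one round from being carried into the next. We do so by maintaining a
value function that satisfies the Bellman inequalities exactly, for all
outcomes, including those that the parent has never been told about.

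Throughout this section the depth is 1, and all value functions are
defined on the root states and the goal. The outcomes {\it available} at
$s$ are its primitive actions and all points of $K$ at each of its call
sites. Then $V^*(s)$ is the minimum of $c+p\cdot V^*$ over the available
outcomes.

\begin{definition}
The {\em advantage} of an outcome $(c,p)$ at $s$, relative to a function
$U$, is $a=c+p\cdot U-U(s)$. The function $U$ is {\em admissible} if it is
nonnegative, it is zero at the goal, and every available outcome has
$a\ge0$.
\end{definition}

The zero function is admissible, and Lemma~\ref{lem-compare} shows that
an admissible $U$ satisfies $U\le V^*\le H$.

Table~\ref{tab-round} describes one round. It has parameters $\eta$ and
$\lambda$, with $1/H\le\eta^2\le1$ and $0<\lambda\le1$. We put
\[
\Delta=\frac{\lambda}{16\eta^2}\le H,\qquad\zeta=\frac{\lambda}{100},\qquad
\psi(y)=\frac y4+\frac{y^2}{8\Delta}.
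\]
On $[0,\Delta]$ the function $\psi$ is convex, with slope between $1/4$
and $1/2$. The greatest function in step 3 exists, because zero is
feasible and a pointwise supremum of feasible functions is feasible.

\begin{table}[ht]
\caption{One round of revision, starting from an admissible $U$.}
\label{tab-round}
\vspace{.08in}\hrule
\begin{enumerate}
\item For each call site, the parent sends a vector $w\ge0$ that is within
$\zeta$, in each coordinate, of the values of $U$ at the return states.
\item The child replies with the cache of Lemma~\ref{lem-cache} for this
$w$, with accuracy $\eta$ and with $\delta=1$, $\tau=\zeta$, and $B=2H$.
Each outcome is rounded to a cost and a distribution so that
$c+p\cdot f$ changes by at most $\zeta$ for all $f\in[0,2H]^k$.
\item The parent computes the greatest function $y$ with values in
$[0,\Delta]$ that is zero at the goal and has the following property. If
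$y(s)>0$, then
\[ y(s)\le c+p\cdot(U+y)-U(s)-\lambda/2 \]
for every primitive or reported outcome $(c,p)$ at $s$.
\item The parent replaces $U$ by $U+\psi(y)$.
\end{enumerate}
\hrule
\end{table}

\begin{lemma}\label{lem-safe}
The function $U+\psi(y)$ is admissible.
\end{lemma}
\pf Let $(c,p)$ be available at $s$, with advantage $a\ge0$ relative to
$U$. We must show that
\begin{equation}\label{eq-goal}
\psi(y(s))\le a+p\cdot\psi(y).
\end{equation}
This is immediate if $y(s)=0$ or $a\ge H$, so assume that neither holds.

Suppose that the outcome belongs to a call site. Let $a_0\ge0$ be the
least advantage at that site. For every outcome at the site, the excess
cost $b$ differs from the advantage minus $a_0$ by at most $2\zeta$. In
particular $b(c,p)\le2H$, so Lemma~\ref{lem-cache} supplies a mixture
$(c',q)$. By (\ref{eq-cost}), its advantage satisfies
\[
a'\le a_0+2\zeta+2(a-a_0+2\zeta)+\zeta\le2a+7\zeta .
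\]
If the outcome is primitive, take $(c',q)=(c,p)$, for which this bound
and (\ref{eq-close}) hold trivially.

Average the constraints of step 3 over the mixture, and allow $\zeta$ for
rounding. This gives
\[
y(s)\le a'+q\cdot y-\lambda/2+\zeta\le q\cdot y+2a-\lambda/4 .
\]
By convexity and the bounds on the slope of $\psi$,
\[
\psi(y(s))\le\psi(q\cdot y)+\psi'(y(s))\,(2a-\lambda/4)
\le\psi(q\cdot y)+a-\lambda/16 .
\]
Put $\sigma=\sigma_q(y)$. We have $\sigma_q(\psi(y))\le\sigma/2$ and
$\spn(\psi(y))\le\Delta/2$. Hence (\ref{eq-close}) gives
\[
\psi(q\cdot y)=q\cdot\psi(y)-\frac{\sigma^2}{8\Delta}
\le p\cdot\psi(y)+\frac{\eta\sigma}{2}-\frac{\sigma^2}{8\Delta}+\frac{\eta^2\Delta}{2}
\le p\cdot\psi(y)+\eta^2\Delta .
\]
Since $\eta^2\Delta=\lambda/16$, the last two displays prove
(\ref{eq-goal}). \qed

\begin{lemma}\label{lem-progress}
Let $G\ge0$ be the maximum of $(1-\lambda)V^*-U$ over the root states and
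the goal. The round decreases $G$ by at least $\min\{G,\Delta\}/4$.
\end{lemma}
\pf Put $\theta=\max\{G-\Delta,0\}$ and $x=(1-\lambda)V^*-U-\theta$. The
positive part $x_+$ is at most $\min\{G,\Delta\}$ and is zero at the goal.
Every available outcome satisfies $V^*(s)\le c+p\cdot V^*$ and $c\ge1$.
Therefore
\[
x(s)\le a+p\cdot x-\lambda c\le a+p\cdot x_+-\lambda .
\]
Rounding changes the right side by at most $\zeta<\lambda/2$. So $x_+$ is
feasible in step 3, and $\psi(y)\ge x_+/4$. After the round,
$(1-\lambda)V^*-U$ is everywhere at most
\[
\theta+x-x_+/4\le\theta+\tfrac34\min\{G,\Delta\}=G-\tfrac14\min\{G,\Delta\}.
\]
\qed

\begin{theorem}\label{thm-upper}
Fix $k\ge2$ and $0<\epsilon\le1$. For hierarchies of depth 1 and horizon
$H$, there are deterministic $(1+\epsilon)$-optimal protocols with the
following costs:
\begin{enumerate}
\item[(a)] one round and $\Ot(H^{(k-2)/4})$ bits per entry, for any
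number of call sites;
\item[(b)] for any $1\le r\le H$, at most $r$ rounds and
$\Ot((H/r)^{(k-2)/4})$ bits per call site per round.
\end{enumerate}
\end{theorem}
\pf We have $F(0)\le H$ at every entry, so all outcomes sent below have
cost $O(H)$. Each can be rounded to the required precision with
$O_k(\log(H/\epsilon))$ bits.

(a) The child sends the caches from the proof of
Theorem~\ref{thm-library}. It rounds each outcome so that $c+p\cdot f$
increases by an amount between 0 and $\epsilon$ for all $f\in[0,4H]^k$.
The parent solves the MDP formed by its primitive actions and the
reported outcomes. Let $\tilde V$ be its optimal value.

That proof provides a function $W\le(1+\epsilon)V^*$ such that each root
state has a primitive or cached outcome with $c+p\cdot W\le W(s)$. Since
$c\ge1$, the function $(1+\epsilon)W$ satisfies the same inequality with
the reported outcome. Hence $\tilde V\le(1+\epsilon)^2V^*\le4H$ by
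Lemma~\ref{lem-compare}. Because the rounding is upward, the true
outcomes of the parent's choices satisfy
$c+p\cdot\tilde V\le\tilde V(s)$. So its policy really costs at most
$\tilde V$. Replacing $\epsilon$ by $\epsilon/3$ proves (a).

(b) Start from $U=0$ and run phases with $\lambda=1/2,1/4,\ldots$, ending
with the first phase in which $\lambda\le\epsilon/(8H)$. By
Lemma~\ref{lem-safe}, $U$ remains admissible. We make each phase long
enough to guarantee $G\le\lambda$. This inequality holds initially for
$\lambda=1$, so each phase starts with
$G\le2\lambda+\lambda H\le2\lambda H$. By Lemma~\ref{lem-progress},
$\lceil128H\eta^2\rceil$ rounds bring $G$ down to $\Delta\le\lambda H$, and
$O(\log H)$ further rounds bring it down to $\lambda$. These numbers are
known in advance. After the last phase, $0\le V^*-U\le2\lambda H\le\epsilon/4$.

In one more round, the parent sends the values of $U$ at the return
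states, and the child reports a minimizing outcome for each call site.
With sufficiently fine rounding, the parent can then choose at each state
an outcome that minimizes $c+p\cdot U$ to within $\epsilon/4$. This
outcome satisfies $c+p\cdot V^*\le V^*(s)+\epsilon/2$, and hence
\[
c+p\cdot(1+\epsilon)V^*\le(1+\epsilon)\big(V^*(s)+\epsilon/2\big)-\epsilon c
\le(1+\epsilon)V^*(s).
\]
By Lemma~\ref{lem-compare}, the policy is $(1+\epsilon)$-optimal.

The total number of rounds is at most $A(H\eta^2+\log H)\log(H/\epsilon)$
for an absolute constant $A\ge1$. If $r\ge2A\log H\log(H/\epsilon)$, choose
$\eta^2=r/(2AH\log(H/\epsilon))$. This lies in $[1/H,1]$, and the protocol
ends within $r$ rounds. Each cache has size
$\Ot(\eta^{-(k-2)/2})=\Ot((H/r)^{(k-2)/4})$. If $r$ is smaller, then it is
polylogarithmic in $H$, and the protocol of part (a) already meets the
bound. \qed

\section{The Limits of Revision}

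We now show that the dependence on $H/r$ is not an artifact of this
algorithm. In the {\it pointer chasing} problem, Alice holds a function
$f_A$ and Bob holds a function $f_B$, both from $\{1,\ldots,P\}$ to itself.
Starting from 1, the functions are applied alternately, beginning with
$f_A$. The task is to determine the parity of the value reached after $j$
applications. We use the following result.

\begin{lemma}[Corollary 1.3 of Mao, Yang, \& Zhang, 2024]\label{lem-pc}
Consider a randomized protocol for $j$-step pointer chasing that has error
at most $1/3$ and uses at most $j-1$ alternating messages, the first from
Alice. It communicates $\Omega(P/j)$ bits in the worst case.
\end{lemma}

Our root will check a proof of the answer, with the policy acting as the
prover. The tests of Section~\ref{sec-test} let it check single bits of
$f_B$. However, a root that remembers the current pointer during a call
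has at least $P$ call sites, and then the lower bound would only reflect
their number. So our root forgets the pointer before each call. It keeps
a short fingerprint, and the policy must supply the pointer again
afterwards.

\begin{theorem}\label{thm-lower}
There is an absolute constant $C$ with the following property. Let
$k\ge3$ and $r\ge1$. Consider the hierarchies of depth 1 and horizon $H$
that have one child, one entry, $k$ exits, and at most $H^5$ call sites.
Every 2-optimal $r$-round protocol for these hierarchies communicates at
least
\[
\frac{1}{Crk\log H}\left(\frac{H}{Crk^3\log^2H}\right)^{(k-2)/4}-1
\]
bits in the worst case.
\end{theorem}
\pf Put $\Lambda=H/(Crk^3\log^2H)$. We may assume that
$\Lambda^{(k-2)/4}\ge2$, since otherwise the bound is vacuous. Take $Z$
and $\beta$ from Section~\ref{sec-test} with $16\gamma=\Lambda^{-1/2}$, so
that $N=\lfloor\Lambda^{(k-2)/4}\rfloor$. Let $m\ge1$ be the largest
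integer with $m2^m\le N$, and put
\[
P=2^m,\qquad T=m(r+1),\qquad L=\left\lceil\frac{\ln(40T)}{2\beta^2}\right\rceil .
\]
Since $m\le(k/4)\log H$, we have $P\ge N/(2k\log H)$ and
$T\le rk\log H\le H$. Since $\beta^{-2}=4096k^2\Lambda$, we have
$TL=O(rk^3\Lambda\log^2H)$. So $TL\le H/99$ if $C$ is large enough. Fix a
prime $Q$ between $80mTL$ and $160mTL$.

We reduce from pointer chasing with $2r+2$ steps. Alice will be the parent
and Bob the child.

\paragraph*{The child.}
Write $f_B$ as a table $x$ of $mP\le N$ bits. To each position $i$ and each
bit $d$, assign a different vector $z(i,d)\in Z$. The child has exactly the
actions $z(i,x_i)$. It depends only on $f_B$.

\paragraph*{The computation to be checked.}
The last pointer can be computed in $T$ steps, each of which reads one bit
of $x$. A {\it configuration} is a string of $2m$ bits. It holds the current
pointer $v$ and the bits of $f_B(f_A(v))$ that have been read so far. After
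every $m$ steps, these bits become the current pointer. Thus the true
configurations satisfy
\[
\xi_t=\mathrm{next}_t\big(\xi_{t-1},\,x_{\mathrm{pos}_t(\xi_{t-1})}\big),
\qquad t=1,\ldots,T .
\]
Here $\xi_0$ is fixed, and the functions $\mathrm{pos}_t$ and
$\mathrm{next}_t$ are defined on all configurations and depend only on
$f_A$. The answer is the parity of the pointer in $\xi_T$.

We regard a configuration $\xi$ as the coefficient list of a polynomial of
degree less than $2m$ over the field with $Q$ elements. A {\it fingerprint}
of $\xi$ is a pair $(\omega,\xi(\omega))$, where $\omega$ is a fresh uniform
element of the field.

\paragraph*{The root.}
At the start state, the policy chooses an answer, 0 or 1. It then declares
a configuration whose pointer has this parity. This is the first {\it
claim}. For $t=T,T-1,\ldots,1$, the root runs the following stage.
\begin{enumerate}
\item The policy declares a configuration $\xi$ and a bit $d$ such that
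$\mathrm{next}_t(\xi,d)$ equals the claim. The claim is then forgotten.
\item The following trial is performed $L$ times. The root draws a
fingerprint of the most recent declaration, and it forgets that declaration
and any earlier fingerprint. It calls the child. After seeing the exit, the
policy declares any configuration $\xi$ that matches the fingerprint. The
root tosses the coin (\ref{eq-coin}) for $u=z(\mathrm{pos}_t(\xi),d)$.
\item If at most half of the coins succeeded, the root rejects. Otherwise
the most recent declaration becomes the claim.
\end{enumerate}
At the end, the root accepts if the claim is $\xi_0$ and rejects otherwise.
It also rejects if no legal declaration exists. Acceptance and rejection
both lead to the goal.

Put $\ell=H/11$. Each step costs 1, and rejection costs an additional
$10\ell$. A run has at most $3+T(4L+2)\le9TL\le\ell$ steps, so the hierarchy
has horizon $H$. At a call, the root state consists of $t$, $d$, the trial
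number, the number of successes so far, and the fingerprint. Since $m\le T$,
the number of call sites is at most
\[
2TL^2Q^2\le51200\,m^2T^3L^4\le51200\,(H/99)^5\le H^5 .
\]
The root depends only on $f_A$, and the list of call sites depends on
neither input.

\paragraph*{The correct answer is cheap.}
Let the policy choose the correct answer and claim $\xi_T$. In stage $t$,
put $i=\mathrm{pos}_t(\xi_{t-1})$. The policy always declares $\xi_{t-1}$,
chooses $d=x_i$, and has the child take action $z(i,x_i)$. By
(\ref{eq-bias}), it is rejected with probability at most
$Te^{-2\beta^2L}\le1/40$. Hence $V^*\le1.25\ell$ at the start state.

\paragraph*{The wrong answer is expensive.}
Consider any policy that chooses the wrong answer. It may know both inputs
and the whole history. Call a declaration in stage $t$ {\it false} if it
differs from $\xi_{t-1}$. We define two unlikely events.

The first event is that, in some stage $t$, the fingerprint of a false
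declaration also matches $\xi_{t-1}$. Each $\omega$ is drawn after the
declaration that it tests, and at most $TL$ are drawn. Distinct polynomials
agree at fewer than $2m$ points. So this event has probability at most
$2mTL/Q\le1/40$.

For the second event, attach to each trial in stage $t$ a {\it shadow coin}.
This is the coin (\ref{eq-coin}) for $u=z(i,d)$, where
$i=\mathrm{pos}_t(\xi_{t-1})$. It uses the same exit and the same uniform
random number as the real coin. The two coins agree whenever the
declaration made in that trial is true. If $d\ne x_i$, then the child does
not have action $z(i,d)$. In that case, (\ref{eq-separated}) and
(\ref{eq-bias}) show that each shadow coin succeeds with probability at most
$\frac12-\beta$, conditionally on everything before its call. The second
event is that, in some stage with $d\ne x_i$, more than half of the shadow
coins succeed. It has probability at most $Te^{-2\beta^2L}\le1/40$.

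Suppose that neither event occurs, and that the claim entering stage $t$ is
not $\xi_t$. This is the case for $t=T$. If some declaration in the stage is
false, then so is the next one, because it must match a fingerprint that
$\xi_{t-1}$ does not match. So the claim leaving the stage is not
$\xi_{t-1}$. If instead every declaration in the stage is true, then step 1
forces $d\ne x_i$. The real coins equal the shadow coins, and the root
rejects. By induction, the root either rejects during some stage or ends
with a claim other than $\xi_0$. Hence the policy is rejected with
probability at least $19/20$, and its expected cost is at least $9.5\ell$.

\paragraph*{The reduction.}
A 2-optimal policy costs at most $2.5\ell$, so it chooses the wrong answer
with probability less than $1/3$. Alice and Bob construct the root and the
child, and they run the given protocol. Alice then announces the more
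probable first action of the root policy. This solves $(2r+2)$-step pointer
chasing with error at most $1/3$, using at most $2r+1$ messages and one
additional bit. By Lemma~\ref{lem-pc}, the communication is
$\Omega(P/r)=\Omega(N/(rk\log H))$. Taking $C$ large enough gives the
theorem. \qed

\section{Discussion: Caching versus Iteration}

Theorems~\ref{thm-upper} and~\ref{thm-lower} can be compared directly.

\begin{corollary}
Fix $k\ge3$. Let $\mathcal B(r)$ be the least worst-case communication of a
2-optimal $r$-round protocol for the hierarchies of Theorem~\ref{thm-lower},
and let $H\to\infty$.
\begin{enumerate}
\item[(a)] If $r=H^{o(1)}$, then $\mathcal B(r)=H^{(k-2)/4+o(1)}$.
\item[(b)] If $r=\lfloor H^\alpha\rfloor$ with $0<\alpha\le1$, then
\[
-\alpha-o(1)\;\le\;\log_H\mathcal B(r)-(1-\alpha)\,\frac{k-2}{4}\;\le\;5+\alpha+o(1).
\]
\end{enumerate}
\end{corollary}
\pf The lower bounds follow from Theorem~\ref{thm-lower}. The upper bound in
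(a) is Theorem~\ref{thm-upper}(a). For (b), multiply the bound of
Theorem~\ref{thm-upper}(b) by $r$ rounds and $H^5$ call sites. \qed

Part (a) says that a few rounds of revision have no effect on the exponent.
In the worst case, a child that is questioned adaptively for
polylogarithmically many rounds must say almost as much as a child that
describes itself once and knows nothing about its callers.

The other end of the tradeoff is also sharp when the number of exits grows
slowly. Value iteration at the root requests one outcome per call site per
round. If $U\ge(1-\lambda)V^*$, then one backup gives a function that is at
least $(1-\lambda)V^*+\lambda\ge(1-\lambda(1-1/H))V^*$. So $O(H\log H)$ rounds
and polynomially many bits suffice for any fixed accuracy. Now take
$k=\lceil\log H\rceil$ and $r\le H/\log^6H$. Theorem~\ref{thm-lower} requires
$H^{\Omega(\log\log H)}$ bits. With this many exits, no method with polynomial
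communication can improve on the number of rounds of plain iteration by more
than a polylogarithmic factor.

The lower bound relies on sharing, since one child is called from many
sites. It does not settle the original setting of Dean and Lin, in which
each region occurs once. That case remains open, as does the exact exponent
in part (b).

\section{Concluding Remarks}

This paper has measured the gap between recursive and hierarchical
optimality by what it costs to close it. Recursive optimality, with its
sharing and state abstraction, comes arbitrarily close to hierarchical
optimality once each entry has about $H^{(k-2)/4}$ pseudo-rewards. This
exponent cannot be lowered. Revising the pseudo-rewards for $r$ rounds
replaces $H$ by $H/r$. Apart from a factor whose exponent is independent of
$k$, no other exchange of information between a subtask and its parent does
better.

For the designer of a hierarchy, the quantity to control is the number of
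exits. The worst-case size of the library does not depend on how large the
subtask is or on how many contexts it serves. Each additional exit
multiplies that size by about the fourth root of the horizon.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andre, D., \& Russell, S. (2002). State abstraction for programmable
reinforcement learning agents. In {\it Proc.\ AAAI}.
\item Assadi, S., Karpov, N., \& Zhang, Q. (2019). Distributed and streaming
linear programming in low dimensions. In {\it Proc.\ PODS}. arXiv:1903.05617.
\item Azar, M. G., Munos, R., \& Kappen, H. J. (2013). Minimax PAC bounds on
the sample complexity of reinforcement learning with a generative model.
{\it Machine Learning}, 91, 325--349.
\item Bertsekas, D. P., \& Tsitsiklis, J. N. (1991). An analysis of stochastic
shortest path problems. {\it Mathematics of Operations Research}, 16, 580--595.
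\item Bronshtein, E. M., \& Ivanov, L. D. (1975). The approximation of convex
sets by polyhedra. {\it Siberian Mathematical Journal}, 16, 852--853.
\item Condon, A. (1989). {\it Computational Models of Games}. MIT Press.
\item Dean, T., \& Lin, S.-H. (1995). Decomposition techniques for planning in
stochastic domains. In {\it Proc.\ IJCAI}.
\item Dietterich, T. G. (1999). Hierarchical reinforcement learning with the
MAXQ value function decomposition. arXiv:cs/9905014. Also {\it Journal of
Artificial Intelligence Research}, 13 (2000), 227--303.
\item Dudley, R. M. (1974). Metric entropy of some classes of sets with
differentiable boundaries. {\it Journal of Approximation Theory}, 10, 227--236.
\item Goldwasser, S., Kalai, Y. T., \& Rothblum, G. N. (2008). Delegating
computation: Interactive proofs for muggles. In {\it Proc.\ STOC}.
\item Hahn, E. M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., \&
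Wojtczak, D. (2022). Recursive reinforcement learning. In {\it Proc.\ NeurIPS}.
arXiv:2206.11430.
\item Hauskrecht, M., Meuleau, N., Kaelbling, L. P., Dean, T., \& Boutilier, C.
(1998). Hierarchical solution of Markov decision processes using
macro-actions. In {\it Proc.\ UAI}. arXiv:1301.7381.
\item Mao, X., Yang, G., \& Zhang, J. (2024). Gadgetless lifting beats round
elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996.
Also in {\it Proc.\ ITCS} 2025.
\item Marthi, B., Russell, S., \& Andre, D. (2006). A compact, hierarchically
optimal Q-function decomposition. In {\it Proc.\ UAI}. arXiv:1206.6851.
\item Nisan, N., \& Wigderson, A. (1993). Rounds in communication complexity
revisited. {\it SIAM Journal on Computing}, 22, 211--219.
\item Papadimitriou, C. H., \& Yannakakis, M. (2000). On the approximability of
trade-offs and optimal access of web sources. In {\it Proc.\ FOCS}.
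\item Parr, R. (1998). Flexible decomposition algorithms for weakly coupled
Markov decision problems. In {\it Proc.\ UAI}. arXiv:1301.7405.
\item Watanabe, K., van der Vegt, M., Hasuo, I., Rot, J., \& Junges, S. (2024a).
Pareto curves for compositionally model checking string diagrams of MDPs. In
{\it Proc.\ TACAS}. arXiv:2401.08377.
\item Watanabe, K., van der Vegt, M., Junges, S., \& Hasuo, I. (2024b).
Compositional value iteration with Pareto caching. In {\it Proc.\ CAV}.
arXiv:2405.10099.
\item Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., \& Singh, S.
(2020). On efficiency in hierarchical reinforcement learning. In {\it Proc.\
NeurIPS}.
\end{list}
}

\end{document}
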